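# ONE MODEL FOR ALL PREDICTIONS: WHAT DOES IT REALLY COST?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In normal linear regression with $K$ candidate models and $d$ regressors, one may select a model once and use it at every new design point, or select afresh for each point. We determine how much the first practice can lose in weighted worst-case risk. Up to logarithmic factors, the answer is a factor of $\min\{\sqrt{Kd},\,d\}$. A selection rule attains this bound for every design, list and weighting, and in the worst case no method of selecting or combining the models does better. The cost is therefore polynomial in the number of candidates, in contrast to the familiar $\log K$. Nor is the difficulty peculiar to selection and combining. We construct lists of linear models on which every estimator of the coefficient vector loses a factor of $d$, up to logarithms, at some design point.

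## 1 Introduction

Suppose that we observe

$$\mathbf Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where $X$ is an $n\times p$ matrix of rank $p$ and $\sigma$ is known. There are $K\ge2$ candidate models. Model $k$ restricts $\beta$ to a linear subspace, for instance by dropping some regressors, and has least squares estimator $\hat\beta_k$. We want to estimate $x'\beta$ at new design points $x$, which range over a subspace $\mathcal X\subset R^p$ of dimension $d$. The main case is $\mathcal X=R^p$.

### 1.1 The focused approach

Yang (2004, Section 3.5) judges a prediction $T$ at the point $x$ by its weighted worst-case risk. Given positive weights $\pi_k$ with sum one, this is

$$R(T;x)=\sum_{k=1}^K\pi_kR_k(T;x),\qquad R_k(T;x)=\sup_{\beta\in\text{model }k}E_\beta(T-x'\beta)^2 .$$

A statistician who is told $x$ in advance can approach the *focused risk*

$$R^*(x)=\inf_TR(T;x),$$

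where $T$ runs over all statistics. We will see that she loses at most a factor of 10 by selecting a model for that particular $x$ and reporting its least squares prediction.

### 1.2 One fit for all points

The usual practice is to report one fitted equation, from which all later predictions are read. We call any estimator $\hat\beta$ a *single fit*. It is a *selection rule* if $\hat\beta=\hat\beta_{\hat k}$ for a data-dependent index $\hat k$. It is a *combining rule* if $\hat\beta=\sum_k\lambda_k\hat\beta_k$ for data-dependent weights $\lambda_k\ge0$ with sum one. Selection is a special case of combining.

**Definition 1.** The *price* of a single fit $\hat\beta$ on $\mathcal X$ is

$$\sup_{x\in\mathcal X}\frac{R(x'\hat\beta;x)}{R^*(x)},$$

with $0/0$ read as 1.

With only one candidate model, least squares has price 1. If the risk were a Bayes risk, the posterior mean would likewise be optimal at every $x$. Yang (2004, Section 7) doubts that one discovered model can serve all purposes when the model is uncertain. Our aim is to find out how far the doubt is justified.

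Section 2 reviews earlier work and gives an example. Section 3 finds the price of selection and combining. Section 4 treats arbitrary fits, and Section 5 concludes. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

## 2 Earlier work and a motivating example

### 2.1 What is known?

The view that the choice of model should depend on its use is developed by Claeskens and Hjort (2003), Hand and Vinciotti (2003) and Hansen (2005). See Claeskens and Hjort (2026) for a recent account. That literature supplies focused criteria and shows that different targets lead to different models. To our knowledge, it does not determine what the best procedure without a focus must lose.

For one linear functional the theory is well developed. Donoho (1994) treats convex classes, and Cai and Low (2004, 2005) treat unions of classes and adaptation. Juditsky and Nemirovski (2020a) show that pairwise comparisons give the minimax risk over a union of convex sets up to a logarithmic factor. For one fixed quadratic loss, the number of candidates enters oracle inequalities through $\log K$ (Barron, Birgé and Massart (1999)).

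The closest results concern one procedure serving several purposes. Yang (2004, 2005) shows that pointwise optimality or consistency conflicts with minimax-rate optimality. Bickel and Ritov (2003) show that a rate-optimal density estimator cannot also be efficient when plugged into all bounded linear functionals. Cai, Low and Zhao (2007) find a logarithmic conflict between global and local risks. On the positive side, Juditsky and Nemirovski (2020b) fit one estimator to finitely many linear forms over a convex class, at a cost logarithmic in their number. None of these results gives the price in Definition 1.

### 2.2 Two nested models

We mostly use the canonical form of (1). Put $\theta=(X'X)^{1/2}\beta/\sigma$ and replace $x$ by $\sigma(X'X)^{-1/2}x$. By sufficiency we observe

$$Y=\theta+Z,\qquad Z\sim N(0,I_p),$$

and the target is $\langle x,\theta\rangle$. The models become subspaces $M_k$, with projections $P_k$ and fits $P_kY$. We write $P_{jk}$ for the projection on $M_j+M_k$.

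Take $M_1=\{0\}$, $M_2=R^d$ and $\pi_2=d^{-1/2}$, with $d\ge4$. For a unit vector $x$, hard thresholding of $\langle x,Y\rangle$ at $\sqrt{2\log d}$ gives $R^*(x)\le Cd^{-1/2}\log d$.

Now let $\hat\theta$ be any single fit. If $E_0\|\hat\theta\|^2>d/8$, then $R\ge1/16$ at some coordinate vector. Otherwise let $\theta=\alpha\omega$, where $\alpha=d^{-1/4}$ and $\omega$ is a uniform sign vector. With $\omega^*$ an independent copy of $\omega$, a change of measure and the Cauchy–Schwarz inequality give

$$\big(E\langle\omega,\hat\theta\rangle\big)^2\le\frac d8\,E\Big[\langle\omega,\omega^*\rangle e^{\alpha^2\langle\omega,\omega^*\rangle}\Big]=\frac{d^2}8\tanh(\alpha^2)\cosh^d(\alpha^2)\le\frac{d^2\alpha^2}4 .$$

(Inequalities of this type are studied by Derumigny and Schmidt-Hieber (2023).) Since $\langle\omega,\theta\rangle=d\alpha$, the squared bias at some $x=\omega/\sqrt d$ is at least $\sqrt d/4$, so $R\ge1/4$ there. Every single fit thus has price at least $c\sqrt d/\log d$.

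Is this the whole story, apart from a factor of $\log K$ for longer lists? It is not. Our findings are:

1. One selected model always achieves price $C\min\{\sqrt{Kd\log K},\,d\}$.
2. For $K\le d$, ordinary variable selection can force every selection or combining rule to pay $c\sqrt{Kd}/\log K$.
3. On longer lists, every single fit can be forced to pay $d$, up to logarithms.

## 3 Theoretical comparisons between one model and focused models

### 3.1 The focused risk

We need two facts about a fixed point $x$. The first is essentially the constrained risk inequality of Brown and Low (1996).

**Lemma 1.** Let $T$ be any statistic, and write $r_k=R_k(T;x)$.

1. We have $\|P_kx\|^2\le r_k$.
2. For positive numbers $B_j,B_k$, put $L_{jk}=1+|\log(B_j/B_k)|$ and $b_{jk}=\max(B_j,B_k)/L_{jk}$. Then
$$\|P_{jk}x\|^2\le4b_{jk}\,(r_j/B_j+r_k/B_k).$$

**Proof of Lemma 1:** Part 1 is the minimaxity of least squares within $M_k$. For part 2, assume $B_j\le B_k$ and $P_{jk}x\neq0$. Write the vector $\sqrt{L_{jk}}\,P_{jk}x/\|P_{jk}x\|$ as $\theta_k-\theta_j$, with $\theta_j\in M_j$ and $\theta_k\in M_k$. Under $\theta_j$, the likelihood ratio has second moment $e^{L_{jk}}=eB_k/B_j$. Hence

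$$\sqrt{L_{jk}}\,\|P_{jk}x\|\le|E_{\theta_k}T-\langle x,\theta_j\rangle|+|E_{\theta_k}T-\langle x,\theta_k\rangle|\le\sqrt{eB_kr_j/B_j}+\sqrt{r_k}.$$

Square, and use the Cauchy–Schwarz inequality with $e+1<4$. ∎

The second fact is a converse, in the spirit of Juditsky and Nemirovski (2020a). Its proof uses the comparison scheme of Goldenshluger and Lepski (2011).

**Lemma 2.** Let $\pi_k=1/K$. If $g_k\ge0$ and $\|P_{jk}x\|\le g_j+g_k$ for all $j,k$, then

$$R^*(x)\le C\log K\cdot\frac1K\sum_kg_k^2 .$$

**Proof of Lemma 2:** Put $t=\sqrt{2\log K}$ and $D_{jk}=\langle x,(P_{jk}-P_j)Y\rangle$. Let $\hat\jmath$ minimize

$$\max_k(|D_{jk}|-tg_k)+tg_j .$$

Fix $\theta\in M_k$. Both $D_{kj}$ and $\langle x,P_{jk}Z\rangle$ are then centered normal, with standard deviation at most $g_j+g_k$. Define

$$\eta=\max_j\Big(\max\{|D_{kj}|,|\langle x,P_{jk}Z\rangle|\}-t(g_j+g_k)\Big)_+ .$$

A standard normal $G$ satisfies $E(|G|-t)_+^2\le e^{-t^2/2}$, so $E\eta^2\le2K^{-1}\sum_j(g_j+g_k)^2$.

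The criterion at $k$ is at most $\eta+2tg_k$. Therefore $|D_{\hat\jmath k}|\le\eta+3tg_k-tg_{\hat\jmath}$, and

$$|\langle x,P_{\hat\jmath}Y-\theta\rangle|=|\langle x,P_{\hat\jmath k}Z\rangle-D_{\hat\jmath k}|\le2\eta+4tg_k .$$

Square, take expectations and average over $k$. ∎

### 3.2 What one selected model can achieve

**Theorem 1.** For every design, list of models, weights and $d$-dimensional space $\mathcal X$, there is a selection rule whose price on $\mathcal X$ is at most

$$\min\Big\{10\,d,\ C\sqrt{Kd\log K}\Big\}.$$

**Remarks:**

1. The bound does not involve $n$, $p$, the weights or the collinearity of the design.
2. With $d=1$, it shows that focused selection is within a factor of 10 of the best of all focused estimators.
3. The bound $10d$ uses John's ellipsoid, much as in the proof of the Kadec–Snobar (1971) theorem. The second bound combines that ellipsoid with Lemma 1 to decide which residual directions are worth testing.

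**Proof of Theorem 1:** Replacing $x$ by its projection on $M_1+\dots+M_K$ changes neither the target nor any selected prediction. We may therefore assume that $\mathcal X$ lies in this sum. Then $\sqrt{R^*}$ is a norm on $\mathcal X$, by Minkowski's inequality and Lemma 1.

*Step 1: a quadratic majorant.* John's (1948) theorem gives an inner product $[\cdot,\cdot]$ on $\mathcal X$ with $[x,x]\le R^*(x)$. It also gives finitely many points $x_l$ with $R^*(x_l)=1$, and numbers $c_l>0$, such that

$$\sum_lc_l=d,\qquad x=\sum_lc_l[x,x_l]\,x_l\quad(x\in\mathcal X).$$

Put $A=\sum_lc_lx_lx_l'$. By the Cauchy–Schwarz inequality,

$$\langle x,v\rangle^2\le R^*(x)\,v'Av\qquad(x\in\mathcal X,\ v\in R^p).\tag{2}$$

Choose statistics $T_l$ with $R(T_l;x_l)\le1.1$, and let $d_k=\sum_lc_lR_k(T_l;x_l)$. Then $\sum_k\pi_kd_k\le1.1d$.

The rules below do not depend on $x$. By homogeneity, it is enough to bound their risks when $R^*(x)=1$.

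*Step 2: the bound $10d$.* Let $\hat\jmath$ minimize $\sum_lc_l(\langle x_l,P_jY\rangle-T_l)^2$. For $\theta\in M_k$, (2) and the triangle inequality give

$$|\langle x,P_{\hat\jmath}Y-\theta\rangle|\le\Big(\sum_lc_l\langle x_l,P_kZ\rangle^2\Big)^{1/2}+2\Big(\sum_lc_l(T_l-\langle x_l,\theta\rangle)^2\Big)^{1/2}.$$

Each sum has expectation at most $d_k$. Thus $R_k\le9d_k$, and the price is at most $10d$.

*Step 3: the second rule.* Put $\Lambda=1+\log K$. We may assume $d\ge K\Lambda$, since otherwise Step 2 suffices. Define

$$\kappa=\sqrt{d\Lambda/K}\ge\Lambda,\qquad B_k=\frac\kappa{\pi_k}+\frac{\Lambda d_k}\kappa,$$

so that

$$\sum_k\pi_kB_k\le3\sqrt{Kd\Lambda}.\tag{3}$$

Let $L_{jk}$ and $b_{jk}$ be as in Lemma 1. Apply that lemma first to a statistic with $R(T;x)\le2$, and then to each $T_l$. This yields

$$\|P_{jk}x\|^2\le\rho_{jk}:=16b_{jk}/\kappa,\qquad\operatorname{tr}(P_{jk}AP_{jk})\le8b_{jk}\kappa/\Lambda.\tag{4}$$

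Let $A_{jk}$ be $P_{jk}AP_{jk}$ with its eigenvalues truncated at $\rho_{jk}$. Split $v\in M_j+M_k$ into its component on the truncated eigenvectors and the remainder. Bounding the former by (4) and the latter by (2) gives

$$\langle x,v\rangle^2\le2v'A_{jk}v\qquad(v\in M_j+M_k).\tag{5}$$

Now put

$$H_{jk}=(P_{jk}-P_j)A_{jk}(P_{jk}-P_j),\qquad Q_{jk}=Y'H_{jk}Y-\operatorname{tr}H_{jk}.$$

By (4), the operator and Frobenius norms satisfy

$$\|H_{jk}\|\le\rho_{jk}\le16b_{jk}/\Lambda,\qquad\|H_{jk}\|_F\le12b_{jk}/\sqrt\Lambda.\tag{6}$$

With $t_k=160B_k$, select the model $\hat\jmath$ that minimizes

$$Crit(j)=\max_k(Q_{jk}-t_k)+2t_j .$$

*Step 4: its risk.* Fix $\theta\in M_k$. Let

$$s_j=\theta'H_{jk}\theta=(\theta-P_j\theta)'A_{jk}(\theta-P_j\theta),\qquad \xi_j=\max\big\{Q_{kj},\ s_j/2-Q_{jk},\ \langle x,P_jZ\rangle^2\big\}.$$

We use Lemma 1 of Laurent and Massart (2000). For positive semidefinite $H$ and $y>0$, it states that each of the events

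$$Z'HZ-\operatorname{tr}H>2\|H\|_F\sqrt y+2\|H\|y,\qquad Z'HZ-\operatorname{tr}H<-2\|H\|_F\sqrt y$$

has probability at most $e^{-y}$.

Since $H_{kj}\theta=0$, the statistic $Q_{kj}$ is such a centered quadratic form. The statistic $Q_{jk}$ is the sum of a centered quadratic form, $s_j$, and $2\theta'H_{jk}Z$. The last term has variance at most $4\rho_{jk}s_j$, so it falls below $-s_j/2-4\rho_{jk}y$ with probability at most $e^{-y}$. Finally, $\langle x,P_jZ\rangle$ has variance at most $\rho_{jk}$. Together with (6), these bounds give

$$P\{\xi_j>80b_{jk}(1+y/\Lambda)\}\le5e^{-y}.$$

At $y=\Lambda L_{jk}$ the threshold is at most $t_j+t_k$. Moreover $\Lambda L_{jk}\ge1+\log K+|\log(B_j/B_k)|$. Integrating the tail, we obtain

$$E(\xi_j-t_j-t_k)_+\le400\max(B_j,B_k)\,e^{-\Lambda L_{jk}}\le t_k/K.$$

Hence $\eta=\max_j(\xi_j-t_j-t_k)_+$ satisfies $E\eta\le t_k$.

By the definition of the rule,

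$$Q_{\hat\jmath k}-t_k+2t_{\hat\jmath}\le Crit(\hat\jmath)\le Crit(k)\le\eta+3t_k .$$

Also $s_{\hat\jmath}/2\le Q_{\hat\jmath k}+\eta+t_{\hat\jmath}+t_k$. It follows that $s_{\hat\jmath}/2+t_{\hat\jmath}\le2\eta+5t_k$. Using (5),

$$\langle x,P_{\hat\jmath}Y-\theta\rangle^2\le4s_{\hat\jmath}+2(\eta+t_{\hat\jmath}+t_k)\le18\eta+42t_k .$$

Thus $R_k\le60t_k$, and (3) finishes the proof. ∎

### 3.3 No selection or combining rule does much better

**Theorem 2.** For $2\le K\le d$, there are a design with $p=d$ regressors and an equally weighted list of at most $K$ subsets of them, such that every combining rule has price on $R^d$ at least

$$c\,\frac{\sqrt{Kd}}{\log K}.$$

The idea is to arrange that, for each pair of models, some parameter values rule out all the other candidates. The rule must then favor a member of the pair. Some model wins half of its contests, and its spurious coefficients raise the worst-case risk under every model that it beats.

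**Proof of Theorem 2:** We use the original form (1), with $\sigma=1$. For any $K\ge2$ and $s\ge1$, we first obtain the lower bound $cK\sqrt s/\log K$ with $Ks+q$ regressors, where $q=\lceil21\log K\rceil$.

*The list.* There are sets $S_1,\dots,S_K\subset\{1,\dots,q\}$ with $S_j\cap S_k\not\subset S_l$ for all distinct $j,k,l$. Indeed, include each element in each set independently with probability $2/3$. The failure probability is at most $K^3e^{-4q/27}<1$.

Take $q$ orthonormal regressors, called markers. Add $K$ groups of $s$ regressors, the $i$th member of group $j$ being $(e_{0i}+e_{ji})/\sqrt2$. Here the vectors $e_{ji}$, $0\le j\le K$, are orthonormal and orthogonal to the markers. Model $j$ consists of group $j$ and the markers in $S_j$.

*The focused risk.* For $\omega\in\{-1,1\}^s$, let $x_{j,\omega}$ equal $\omega/\sqrt s$ on group $j$ and zero elsewhere. The target at this point vanishes under every model but $j$. Since $X'X\succeq I/2$, its unrestricted least squares estimator has variance at most 2.

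Hard threshold that estimator at $2\sqrt{\log K}$ standard deviations. The resulting risk is always at most $C\log K$, and it is at most $C/K$ when the target is zero. Hence

$$R^*(x_{j,\omega})\le C\log K/K.\tag{7}$$

*The contests.* Consider a combining rule with finite price. For $j\ne k$, let $\beta^{jk}$ equal $t>0$ on the markers in $S_j\cap S_k$ and zero elsewhere. This vector belongs to both models.

Every other model omits one of these markers. Under $\beta^{jk}$, the sum of their fitted coefficients therefore has absolute bias at least

$$t\,E(1-\lambda_j-\lambda_k)-q .$$

Finite price keeps this bias bounded in $t$. We can thus fix $t$ so large that $P(\lambda_j+\lambda_k\ge2/3)\ge0.9$ under $\beta^{jk}$, for all pairs.

Say that $j$ beats $k$ if $P(\lambda_j\ge1/3)\ge0.45$ under $\beta^{jk}$. Each pair has a winner, so some $j$ beats at least $(K-1)/2$ other models. Fix this $j$, and let $k$ be a model that it beats.

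*The damage.* Add $\alpha\omega$ to the group $k$ coefficients of $\beta^{jk}$, where $\omega$ is uniform and $\alpha^2=1/(8\sqrt s)$. The parameter stays in model $k$. The chi-square divergence of this mixture from the law under $\beta^{jk}$ is

$$\cosh^s(\alpha^2)-1\le e^{1/128}-1<0.01 .$$

The total variation distance is thus at most $0.05$, and $P(\lambda_j\ge1/3)\ge0.4$ under the mixture.

At $x_{j,\omega}$ the target is zero and the prediction is $\lambda_jV$, where $V\sim N(\alpha\sqrt s/2,\,1)$ given $\omega$. The squared mean of $V$ is $\sqrt s/32$, so $P(V^2\le c\sqrt s)\le0.2$ for a small absolute $c$. Consequently $E\lambda_j^2V^2\ge c\sqrt s$.

Summing over the beaten models, we find that the average over $\omega$ of the weighted risk at $x_{j,\omega}$ is at least $c\sqrt s$. By (7), the price is at least $cK\sqrt s/\log K$.

*Choice of parameters.* If $d<44$, the theorem holds because a price is at least 1. Otherwise use $K'=\min(K,\lfloor d/22\rfloor)$ models and $s=\lfloor d/K'\rfloor-21$. Then $K'\ge K/44$, $s\ge d/(23K')$, and at most $d$ regressors are needed. Pad the design with unused orthogonal regressors. ∎

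### 3.4 Comments on Theorems 1 and 2

The two theorems identify the worst-case price as $\min\{\sqrt{Kd},d\}$, up to logarithmic factors. For $K>d$, use the list of Theorem 2 with $K=d$. Combining often improves on selection, but it cannot improve on this order. No severe collinearity is involved, since all correlations in Theorem 2 are $0$ or $1/2$.

The rule of Theorem 1 makes use of $\mathcal X$, whereas AIC, BIC and ordinary cross-validation do not. The difference can be large. Take $s=1$ in the last proof. For any selection or combining rule that ignores $\mathcal X$, the markers and one group span a space of dimension $O(\log K)$ on which its price is at least $cK/\log K$. On the same space, Theorem 1 gives price $O(\log K)$.

## 4 Can another kind of fit escape the price?

In Theorem 2, the statistician might refuse to choose between two competing models and fit their intersection. More generally, she might shrink, debias or leave the candidate models altogether. For long lists, none of these devices removes more than logarithmic factors from the bound $10d$.

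**Theorem 3.** Let $p=d\ge3$. For every design, there is an equally weighted list of at most $\exp\{C(\log d)^3\}$ linear models such that every estimator $\hat\beta$, randomized or not, has price on $R^d$ at least

$$c\,\frac d{(\log d)^{14}} .$$

**Remarks:**

1. The only property of a single fit that we use is that its predictions are linear in $x$. We build pairs of models that cannot be reliably distinguished, and for each pair two families of design points. On the first family one should side with the first model, and on the second family with the second. The two families have the same average, so a linear prediction cannot do both.
2. Extrapolation from the squares, in Step 1, is familiar from work on the approximate degree of Boolean functions (Špalek (2008)). Sampling of characters, in Step 2, appears in Bruck and Smolensky (1992).
3. We have not optimized the exponent 14.

**Proof of Theorem 3:** We work in the canonical form. Let $h$ be a large integer, and put $m=2h^2$ and $\epsilon=h2^{-h/2}$.

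*Step 1: an approximate point mass.* Let $\Omega$ be the group of words with $m$ letters from $\{0,1\}^h$, under addition modulo 2. Its characters take values $\pm1$. Define the Lagrange weights

$$\gamma_l=\prod_{1\le r\le h,\ r\ne l}\frac{r^2}{r^2-l^2},\qquad l=1,\dots,h.$$

They satisfy

$$|\gamma_l|=\frac{2(h!)^2}{(h-l)!\,(h+l)!}\le2,\qquad\sum_l\gamma_lf(l^2)=f(0)\tag{8}$$

for every polynomial $f$ of degree less than $h$.

Draw $l$ uniformly from $\{1,\dots,h\}$. Then draw a uniform set $U\subset\{1,\dots,m\}$ of size $l^2$. Finally draw $\chi$ uniformly among the characters that do not depend on the letters in positions $U$. Put

$$w=h\gamma_l,\qquad w_i=w\,\frac m{|U|}\,I_{\{i\in U\}}\quad(1\le i\le m).$$

The average of the $w_i$ is $w$, and $w_i\chi(a)$ does not depend on the $i$th letter of $a$. Also $|w|\le2h$, $|w_i|\le4h^3$ and $E|w_i|\le2h$.

Let $F(a)=E\,w\chi(a)$ and $F_i(a)=E\,w_i\chi(a)$. Given $U$, the mean of $\chi(a)$ is 1 if all nonzero letters of $a$ lie in $U$, and is 0 otherwise. So if $a$ has $t$ nonzero letters,

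$$F(a)=\sum_l\gamma_l\prod_{r=0}^{t-1}\frac{l^2-r}{m-r}.$$

By (8), this equals 1 for $t=0$ and vanishes for $0<t<h$. For $t\ge h$, each product lies in $[0,2^{-h}]$, because $l^2\le m/2$. Thus

$$F(0)=1,\qquad|F(a)|\le2h2^{-h}\ \ (a\ne0),\qquad|F_i(a)|\le2h.\tag{9}$$

*Step 2: reducing the dimension.* Make $2N$ independent draws as in Step 1, two for each $\nu=1,\dots,N$, and mark the second by a tilde. For $a,b\in\Omega$, define vectors in $R^N$ by

$$\Delta(a,b)_\nu=\chi^\nu(a)\tilde\chi^\nu(b),\qquad z_i(a,b)_\nu=\frac{w_i^\nu\tilde w^\nu}N\Delta(a,b)_\nu,\qquad\tilde z_i(a,b)_\nu=\frac{w^\nu\tilde w_i^\nu}N\Delta(a,b)_\nu .$$

For every outcome of the draws, the following hold:

- $z_i(a,b)$ does not depend on the $i$th letter of $a$.
- $\tilde z_i(a,b)$ does not depend on the $i$th letter of $b$.
- The averages of $z_i(a,b)$ and $\tilde z_i(a,b)$ over $i$ are the same vector, denoted by $\bar z(a,b)$.

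The inner product $\langle z_i(a,b),\Delta(a',b')\rangle$ is a mean of $N$ independent terms bounded by $8h^4$. Its expectation is $F_i(a+a')F(b+b')$, and it depends on the words only through $(a+a',b+b')$. The symmetric statement holds for $\tilde z_i$. There are thus at most $2m2^{2mh}=e^{O(h^3)}$ such means.

By Hoeffding's inequality, with $N=\lceil Ch^92^h\rceil$ we can fix draws for which all these means are within $\epsilon$ of their expectations. For large $h$, (9) then gives

$$\langle\bar z(a,b),\Delta(a,b)\rangle\ge\frac12,\qquad|\langle z_i(a,b),\Delta(a',b')\rangle|\le\begin{cases}3h,&b'=b,\\2\epsilon,&b'\ne b.\end{cases}\tag{10}$$

The second bound also holds for $\tilde z_i$, with the cases $a'=a$ and $a'\ne a$.

*Step 3: the models.* Let $S(a)$ be the sum of the letters of $a$, and let $\Omega_0=\{a:S(a)=0\}$. The list has a *left* model for each $u=(u_1,u_2)\in\Omega\times\Omega_0$, and a *right* model for each $v=(v_1,v_2)\in\Omega_0\times\Omega$. They are the following subspaces of $R^{3N}$:

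$$M^L_u=\{(t\Delta(u),\,y,\,0):t\in R,\ y\in R^N\},$$

$$M^R_v=\{(y,\,\tau_vy,\,\delta\,\Delta(v)\circ y):y\in R^N\}.$$

Here $\circ$ is the coordinatewise product, the $\tau_v$ are distinct real numbers, and $\delta>0$ is chosen below. Half of the models are of each kind, and $\log K\le Ch^3$. Note that $\Delta(u)\circ\Delta(v)=\Delta(u+v)$.

For $z\in R^N$, let $x(z)=(0,0,\sqrt N z)$. We use only the finitely many design points $x(z_i(a,b))$ and $x(\tilde z_i(a,b))$.

*Step 4: the focused risk is small.* We bound the projection of $x(z)$ on the sum of any two models.

For two left models, the projection is zero.

For two right models, possibly equal, the first two blocks of a vector in the sum determine its components linearly, in a way that does not involve $\delta$. The third block is therefore $O(\delta)$ times the norm of the vector, and the projection tends to zero with $\delta$.

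A unit vector in $M^L_u+M^R_v$ with first block $y$ has third block

$$\delta\,\Delta(v)\circ y+t\,\Delta(u+v)/\sqrt N,\qquad|t|\le1+\delta .$$

So the projection has norm at most $\delta\|x(z)\|+(1+\delta)|\langle z,\Delta(u+v)\rangle|$.

Fix $\delta$ so small that, for all our design points, the projection has norm at most $\epsilon$ for two models of the same kind, and at most $|\langle z,\Delta(u+v)\rangle|+\epsilon$ for a left and a right model.

Consider $z=z_i(a,b)$. By (10), a projection can exceed $3\epsilon$ only if $u_2+v_2=b$. This forces $S(v_2)=S(b)$, which holds for a fraction $2^{-h}$ of the right models. Apply Lemma 2 with $g=4h$ for these models and $g=2\epsilon$ for all others. For $\tilde z_i(a,b)$, use instead the left models with $S(u_1)=S(a)$. At each of our design points we obtain

$$R^*(x)\le Ch^3(\epsilon^2+h^22^{-h})\le Ch^52^{-h}.\tag{11}$$

*Step 5: every single fit has large risk.* For each pair $(u,v)$, let

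$$\theta^L_{uv}=\frac{(\Delta(u),\,\tau_v\Delta(u),\,0)}{\delta\sqrt N}\in M^L_u,\qquad\theta^R_{uv}=\theta^L_{uv}+\Big(0,\,0,\,\frac{\Delta(u+v)}{\sqrt N}\Big)\in M^R_v .$$

These two parameters are at distance 1. At $x(z)$, their targets are $0$ and $\langle z,\Delta(u+v)\rangle$.

Let $\hat\theta$ be any single fit, and write $R(x)$ for its weighted risk at $x$. Choose $u$, $v$ and $i$ independently and uniformly, and set

$$(a,b)=u+v,\qquad x=x(z_i(a,b)),\qquad\tilde x=x(\tilde z_i(a,b)),\qquad\bar x=x(\bar z(a,b)).$$

The point $x$ is independent of $u$. Indeed, $x$ depends only on $i$, on $b$, and on $a$ with its $i$th letter deleted. Given $u$ and $i$, these two words are jointly uniform, because deleting a letter from a uniform element of $\Omega_0$ leaves a uniform word. Hence

$$E\,R(x)\ge\frac12E\sup_{\theta\in M^L_u}E_\theta\langle x,\hat\theta-\theta\rangle^2\ge\frac12E\,E_{\theta^L_{uv}}\langle x,\hat\theta\rangle^2\ge\frac12E\,E_{\theta^L_{uv}}\langle\bar x,\hat\theta\rangle^2 .$$

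The last step is Jensen's inequality over $i$.

In the same way, $\tilde x$ is independent of $v$. Its average over $i$ is also $\bar x$, so

$$E\,R(\tilde x)\ge\frac12E\,E_{\theta^R_{uv}}\big(\langle\bar x,\hat\theta\rangle-\mu\big)^2,\qquad\mu=\langle\bar z(a,b),\Delta(a,b)\rangle\ge\frac12 .$$

For any statistic $T$ we have $T^2+(T-\mu)^2\ge\mu^2/2$. The minimum of the normal densities at $\theta^L_{uv}$ and $\theta^R_{uv}$ integrates to $2\Phi(-1/2)>1/2$, where $\Phi$ is the standard normal distribution function. Adding the last two displays gives

$$E\,R(x)+E\,R(\tilde x)\ge1/32 .$$

Comparison with (11) shows that the price is at least $c2^h/h^5$.

For large $d$, take the largest $h$ with $3N\le d$, and set the remaining coordinates to zero in every model. Then $h$ is of order $\log d$ and $2^h\ge cd/(\log d)^9$, which gives the stated bounds. For bounded $d$, the theorem holds because a price is at least 1. ∎

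## 5 Summary and concluding remarks

Within one linear model, a single fitted equation is minimax at every design point. Model uncertainty destroys this property. Two nested candidates can already cost about $\sqrt d$. For selection and combining, the cost grows like $\sqrt{Kd}$ until it reaches $d$. On sufficiently long lists, every estimator of the coefficients can be made to pay nearly $d$. This gives a minimax justification for focused model selection, and Theorem 1 shows that focusing never gains more than a factor of order $d$ over the best single selection rule.

The results have limits. They assume normal errors with known variance, and the lower bounds concern specially constructed lists. The logarithmic factors do not match, and we make no claim that the rule of Theorem 1 is fast to compute. For arbitrary single fits, we have found the order of the price, up to logarithms, for two models and for lists of quasi-polynomial length. The intermediate range remains open.
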